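# Finite termination and evaluation complexity of a sampling derivative-free algorithm for regular systems of nonlinear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Liuzzi and Lucidi showed that a derivative-free method solves a smooth, coercive system of $m$ nonlinear inequalities in $n$ variables in finitely many iterations when an extended Mangasarian–Fromovitz condition holds. We propose a randomized algorithm that has the same property, for every outcome of its random choices, and we bound the expected number of evaluations of single constraints. Let $\kappa=L\Delta/\sigma^2$, where $L$ is a Lipschitz constant of the gradients, $\Delta$ is the initial violation and $\sigma$ is the modulus of the regularity condition. If the sufficient decrease parameter is of the order of $L$, the leading term of the bound as $\kappa$ grows is $O(n\sqrt m\,\kappa)$. We prove that this term is optimal when $\kappa$ is large with respect to $m$ and $n$ is large with respect to $\kappa$. In that range, every deterministic method, and every method that evaluates all the constraints at each trial point, needs $\Omega(nm\kappa)$ evaluations in the worst case.

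**Keywords** Derivative-free methods · Nonlinear inequality systems · Finite termination · Evaluation complexity

## 1 Introduction

The problem studied in this paper is to find a point that satisfies exactly the system

$$
g(x)\le 0,\qquad Ax\le b, \tag{1}
$$

where $g:\mathbb R^n\to\mathbb R^m$. The linear constraints are known explicitly. The functions $g_i$ may be nonconvex, and only their values are available. By an *evaluation* we mean the computation of one function $g_i$ at one point.

Liuzzi and Lucidi [12, Proposition 5] proved that the smoothing method of [13] stops at a solution of (1) after finitely many iterations. They require that the $g_i$ be twice continuously differentiable, that the violation be radially unbounded, and that the violated and active constraints always have a common feasible descent direction. Their proof is by contradiction and gives no estimate of the cost. For methods that use derivatives, results of this kind are older; see [14].

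Complexity bounds have since been obtained for derivative-free composite optimization, which includes minimax problems. The number of evaluations of the whole vector $g$ needed to reach an $\epsilon$-stationary point is $O(n^2\epsilon^{-2})$ in [8] and $O(n\epsilon^{-2})$ in [5]. The latter amounts to $O(nm\epsilon^{-2})$ evaluations in our sense. Methods that skip some functions at each iteration have been proposed for sums [15] and for constraints [11]. For stationary points of a *sum* of $m$ smooth functions, recursive gradient estimates [7,17] reduce the factor $m$ to $\sqrt m$, also without derivatives [10]. If one applies these results to a smooth penalty function for (1), its smoothness constant involves the size of the gradients $\nabla g_i$, and exact feasibility remains to be secured.

Our main result (Proposition 3) is that the hypotheses of [12] allow both finite termination and the factor $\sqrt m$. They yield a Lipschitz constant $L$ of the gradients and numbers $\sigma,\eta>0$ such that, on a suitable set, the constraints with $g_i(x)\ge-\eta$ can be decreased simultaneously at rate $\sigma$. Let $\Delta$ be the initial violation and $\kappa=L\Delta/\sigma^2$. Our algorithm always stops at a solution of (1), and its expected number of evaluations is

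$$
O\Big(n\sqrt m\,\kappa+nm\,\kappa^{3/4}\ln^{1/4}(m+1)+nm\ln(2+\Delta/\eta)\Big). \tag{2}
$$

No bound on the size of the gradients enters (2). The algorithm does not need $L$, $\sigma$ or $\eta$. It uses a sufficient decrease parameter $\gamma>0$, and we take $L\ge\gamma$. Estimate (2) holds when $\gamma$ is of the order of $L$, and in general it holds with an additional factor $(L/\gamma)^2$.

We also prove lower bounds (Proposition 4). Suppose that $\kappa$ is at least a large multiple of $m^2\ln(m+1)$ and that $n/\ln n$ is at least a large multiple of $\kappa$. Then the worst-case cost of systems with $\eta=\Delta$ is $\Theta(n\sqrt m\,\kappa)$ for randomized methods. It is $\Theta(nm\kappa)$ for deterministic methods and for methods that always evaluate the whole vector $g$, such as those of [5,8,12]. The closest lower bounds known to us concern stationary points: one function accessed through its values [19,20], and sums accessed through their gradients [6,18].

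Section 2 states the assumptions. Section 3 introduces the smoothing function and the gradient approximations. Section 4 describes the algorithm and proves (2), and Sect. 5 contains the lower bounds.

We write $\mathcal D=\{x:Ax\le b\}$ and $h(x)=\max_{1\le i\le m}g_i(x)$. The starting point is $x_0\in\mathcal D$, and $\Delta=h(x_0)>0$. The norm $\|\cdot\|$ is Euclidean, and $\mathcal B(x;r)$ is the closed ball with center $x$ and radius $r$. The letters $c$ and $C$ denote positive absolute constants. Function values are exact, and convex subproblems with explicitly known data are solved exactly, at no cost in evaluations.

## 2 Definitions and assumptions

Let $a_j^\top$ be the rows of $A$. The cone of feasible directions at $x\in\mathcal D$ is

$$
T(x)=\{z: a_j^\top z\le0\ \text{ whenever } a_j^\top x=b_j\}.
$$

Given $\gamma>0$, we set

$$
\mathcal L=\{x\in\mathcal D:h(x)\le2\Delta\},\qquad 
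\mathcal L_\gamma=\{x\in\mathcal D:\operatorname{dist}(x,\mathcal L)\le\sqrt{\Delta/\gamma}\}.
$$

The functions $g_i$ are continuously differentiable throughout. The following assumption is implied by the hypotheses of [12, Proposition 5].

**Assumption 1** The gradients $\nabla g_i$ are locally Lipschitz continuous and $\mathcal L$ is bounded. For every $x\in\mathcal D$ there is $z\in T(x)$ with $\nabla g_i(x)^\top z<0$ whenever $g_i(x)\ge0$.

The analysis uses only the next assumption, which allows $\mathcal L$ to be unbounded.

**Assumption 2** There are constants $L\ge\gamma$, $\sigma>0$ and $\eta\in(0,\Delta]$ such that

(a) every $\nabla g_i$ is $L$-Lipschitz continuous on $\mathcal L_\gamma$;

(b) for every $x\in\mathcal L_\gamma$ there is $z\in T(x)$, $\|z\|\le1$, with $\nabla g_i(x)^\top z\le-\sigma$ whenever $g_i(x)\ge-\eta$.

**Proposition 1** *Assumption 1 implies Assumption 2 for every $\gamma>0$.*

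*Proof* The set $\mathcal L_\gamma$ is compact, which gives (a). Let $\hat x\in\mathcal L_\gamma$, and let $z$ be the direction of Assumption 1 at $\hat x$, scaled so that $\|z\|\le1$. There are $\hat\epsilon>0$ and a neighborhood of $\hat x$ in which $\nabla g_i(x)^\top z\le-\hat\epsilon$ if $g_i(\hat x)\ge0$, and $g_i(x)<-\hat\epsilon$ otherwise. We may also require that the linear constraints inactive at $\hat x$ remain inactive there, so that $z\in T(x)$. Finitely many such neighborhoods cover $\mathcal L_\gamma$. Then (b) holds with $\sigma$ equal to the least of the corresponding numbers $\hat\epsilon$ and $\eta=\min\{\sigma,\Delta\}$. □

Under Assumption 2 we define

$$
\kappa=L\Delta/\sigma^2,\qquad \theta=L/\gamma\ge1,\qquad \bar\kappa=\theta^2\kappa,\qquad \Lambda=\ln(m+1).
$$

By working in the affine hull of $\mathcal D$, we may suppose that $\mathcal D$ contains a ball $\mathcal B(x_c;\varrho)$ with $\varrho>0$. Finding this ball requires no evaluations.

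## 3 Smooth approximation and preliminary results

The exponential smoothing of [12] gives positive weight to every constraint, including those about which Assumption 2(b) says nothing. We need those weights to vanish. To this end we use Nesterov's smoothing [16] with a shifted entropy, as in [2].

Let $\Sigma$ be the unit simplex of $\mathbb R^m$, let $R(\lambda)=\sum_i(\lambda_i+1/m)\ln(\lambda_i+1/m)$, and let $\bar R$ be the value of $R$ at the vertices of $\Sigma$. For $w\in\mathbb R^m$ and $\mu>0$, define

$$
H(w;\mu)=\max_{\lambda\in\Sigma}\Big\{\lambda^\top w+\frac\mu\Lambda\big(\bar R-R(\lambda)\big)\Big\}. \tag{3}
$$

The maximizer is denoted by $\lambda(w;\mu)$. We omit $\mu$ when it is fixed.

**Lemma 1** *Let $\beta=\mu/(2\Lambda)$. Then*

(i) *$H$ is nondecreasing in $\mu$, $\ \max_iw_i\le H(w)\le\max_iw_i+\mu$, and $|H(w')-H(w)|\le\|w'-w\|_\infty$;*

(ii) *$H$ is convex and differentiable in $w$, with gradient $\lambda(w)$, and*

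$$
H(w')\ge H(w)+\lambda(w)^\top(w'-w)+\frac\beta2\|\lambda(w')-\lambda(w)\|_1^2, \tag{4}
$$

$$
\|\lambda(w')-\lambda(w)\|_1\le\|w'-w\|_\infty/\beta; \tag{5}
$$

(iii) *$\lambda_i(w)>0$ implies $w_i\ge H(w)-2\mu$.*

*Proof* Point (i). At any point of $\Sigma$, two partial derivatives of $R$ differ by at most $\Lambda$. By convexity, $0\le\bar R-R(\lambda)\le\nabla R(e_1)^\top(e_1-\lambda)\le\Lambda$, where $e_1$ is the first unit vector. The claims now follow from (3).

Point (ii). By the Cauchy–Schwarz inequality,

$$
p^\top\nabla^2R(\lambda)p=\sum_i\frac{p_i^2}{\lambda_i+1/m}\ge\frac12\|p\|_1^2 .
$$

Thus the function maximized in (3) is $\beta$-strongly concave in the norm $\|\cdot\|_1$. Comparing its values at $\lambda(w')$ and $\lambda(w)$, for the argument $w'$, gives (4). Adding (4) to the same inequality with $w$ and $w'$ exchanged gives (5). Hence $\lambda(w)$ is a continuous selection of subgradients, and so it is the gradient.

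Point (iii). If $\lambda_i(w)>0$, moving weight from $i$ to any $j$ cannot increase the function in (3). Therefore $w_j-w_i\le(\mu/\Lambda)(\partial_jR-\partial_iR)\le\mu$, and (i) completes the proof. □

Next we approximate gradients without leaving $\mathcal D$. Given $x\in\mathcal D$ and $r>0$, let

$$
t=\min\Big\{1,\frac r{\|x_c-x\|+\sqrt n\varrho}\Big\},\qquad \tilde x=x+t(x_c-x).
$$

Let $d_i(x;r)$ be the vector with entries $[g_i(\tilde x+t\varrho e_j)-g_i(\tilde x)]/(t\varrho)$, $j=1,\dots,n$. It costs $n+1$ evaluations, all at points of $\mathcal D\cap\mathcal B(x;r)$. If $\nabla g_i$ is $L$-Lipschitz continuous on that set, then

$$
\|d_i(x;r)-\nabla g_i(x)\|\le Lt\|x_c-x\|+\tfrac12L\sqrt n\,t\varrho\le Lr. \tag{6}
$$

## 4 SDF Algorithm and convergence properties

An iteration of the sampling derivative-free (SDF) algorithm linearizes all the constraints once and builds two trial points. The first minimizes the smoothed linear model in a ball of radius $Nr$. The second results from $N$ steps of length at most $r$, during which the model is corrected by sampling a few constraints.

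The correction is the recursive estimate of [7,17], applied to the linearization errors only. Constraints are drawn according to the smoothing weights at the center of the ball, an idea used for convex minimax problems in [4]. Ties are broken by a fixed rule.

> **SDF Algorithm**
>
> **Data.** $x_0\in\mathcal D$, $\gamma>0$, an integer $\bar N\in[1,\sqrt m]$; $\ \mu_0:=\Delta/4$, $r_0:=\sqrt{\Delta/\gamma}$, $k:=0$.
>
> **While** $h(x_k)>0$
>
> 1. Set $\mu:=\mu_k$, $r:=r_k$, $\beta:=\mu/(2\Lambda)$, $M_k:=H(g(x_k);\mu)$, $\bar\lambda:=\lambda(g(x_k);\mu)$ and
> $$N:=\max\big\{1,\min\{\bar N,\lfloor(\beta/(\gamma r^2))^{1/4}\rfloor\}\big\}.$$
> 2. Define $\ell_i(y):=g_i(x_k)+d_i(x_k;r)^\top(y-x_k)$, $i=1,\dots,m$, and $\Phi(y):=H(\ell(y);\mu)$.
> 3. Let $\hat y$ minimize $\Phi$ on $\mathcal D\cap\mathcal B(x_k;Nr)$. Compute $y_N$ by the *Sampling Step*.
> 4. Let $x^+\in\{\hat y,y_N\}$ be the point with the smaller value of $H(g(\cdot);\mu)$.
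> 5. **If** $H(g(x^+);\mu)\le M_k-\gamma Nr^2$, set $x_{k+1}:=x^+$, $r_{k+1}:=2r$ (*success*). **Else** set $x_{k+1}:=x_k$, $r_{k+1}:=r/2$ (*failure*).
> 6. Set $\mu_{k+1}:=\min\{\mu_k,h(x_{k+1})/4\}$ and $k:=k+1$.
>
> **End While**

> **Sampling Step**
>
> Set $y_0:=x_k$ and $v_0:=0$.
>
> **For** $j=0,\dots,N-1$
>
> 1. Let $y_{j+1}$ minimize $\Phi(y)+v_j^\top y$ on $\mathcal D\cap\mathcal B(y_j;r)$.
> 2. If $j<N-1$, draw $i_1,\dots,i_N$ independently from the distribution $\bar\lambda$ and set
> $$v_{j+1}:=v_j+\frac1N\sum_{s=1}^N\big[d_{i_s}(y_{j+1};r)-d_{i_s}(y_j;r)\big].$$
>
> **End For**

Since $N^2\le m$, an iteration costs at most $m(n+1)+2N^2(n+1)+2m\le8nm$ evaluations, all at points of $\mathcal D$. For $\bar N=1$ the algorithm is deterministic.

By Lemma 1(i), the sequence $\{M_k\}$ is nonincreasing. For each iteration $k$ there is $j\le k$ with $\mu_k=\mu_j=h(x_j)/4$, so that $M_k\le M_j\le5\mu_k$. Hence

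$$
0<4\mu_k\le h(x_k)\le M_k\le5\mu_k\le5\Delta/4. \tag{7}
$$

The next proposition is the core of the analysis. Either the linear model promises a large decrease, and $\hat y$ passes the test, or the smoothing weights are almost constant along the Sampling Step. In the second case the linearization errors can be treated as a sum with fixed weights. We define

$$
r^*(M)=\frac1{50\sqrt\theta}\min\Big\{\frac\sigma L,\sqrt{\frac{M+\eta}L}\Big\}.
$$

**Proposition 2** *Let Assumption 2 hold. If $r_k\le r^*(M_k)$, then iteration $k$ is a success with probability at least $3/4$, conditionally on the previous iterations. If $r_k\le r^*(M_k)/\bar N$, it is a success for every outcome of the sampling.*

*Proof* Write $M=M_k$, $\rho=Nr$ and $Y=\mathcal D\cap\mathcal B(x_k;\rho)$. If $N\ge2$, then $N^2r\le\sqrt{\beta/\gamma}$, that is,

$$
\rho\sqrt{L/\beta}\le\sqrt\theta/N. \tag{8}
$$

For every $N$ we have

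$$
L\rho^2\le(M+\eta)/50. \tag{9}
$$

For $N=1$ this follows directly from $r\le r^*(M)$. For $N\ge2$ it follows from $L\rho^2\le r\sqrt{\theta L\beta}$, $r\le r^*(M)$ and $\beta\le M$.

By (7) and (9), $x_k\in\mathcal L$ and $2\rho\le\sqrt{\Delta/\gamma}$. Thus the convex set $\mathcal D\cap\mathcal B(x_k;2\rho)$ lies in $\mathcal L_\gamma$, and (6) holds on $Y$. Let $E_i=g_i-\ell_i$ and $\bar E=\sum_i\bar\lambda_iE_i$. For $y\in Y$ we obtain

$$
\|\nabla E_i(y)\|\le2L\rho,\qquad|E_i(y)|\le2L\rho^2. \tag{10}
$$

Moreover, $\|d_i(y_{j+1};r)-d_i(y_j;r)\|\le3Lr$, and hence $\|v_j\|\le3L\rho$.

If $\Phi(\hat y)\le M-3L\rho^2$, then (10) gives $H(g(\hat y))\le M-L\rho^2\le M-\gamma Nr^2$, and the iteration is a success. We may therefore assume that

$$
\Phi(y)>M-3L\rho^2\quad\text{for all }y\in Y. \tag{11}
$$

*Stability of the weights.* The definition of $y_{j+1}$ gives $\Phi(y_{j+1})\le\Phi(y_j)+r\|v_j\|$. Hence $\Phi(y_j)\le M+3L\rho^2$ for $j=0,\dots,N$. Let $\lambda^j=\lambda(\ell(y_j))$, so that $\lambda^0=\bar\lambda$. Since $\nabla\Phi(\hat y)^\top(y_j-\hat y)\ge0$, relations (4) and (11) yield

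$$
\frac\beta2\|\lambda^j-\lambda(\ell(\hat y))\|_1^2\le\Phi(y_j)-\Phi(\hat y)\le6L\rho^2.
$$

Let also $\lambda^+=\lambda(g(y_N))$. By (5) and (10),

$$
\|\lambda^+-\lambda^N\|_1\le\min\{2,2L\rho^2/\beta\}\le2\rho\sqrt{L/\beta}.
$$

For $N\ge2$, the triangle inequality and (8) now give

$$
\|\lambda^j-\bar\lambda\|_1\le7\sqrt\theta/N,\qquad\|\lambda^+-\bar\lambda\|_1\le9\sqrt\theta/N. \tag{12}
$$

For $N=1$ these bounds are trivial.

*The sampling error.* For $j=0,\dots,N-1$, let

$$
\xi_j=v_j-\sum_i\bar\lambda_i\big[d_i(y_j;r)-d_i(x_k;r)\big].
$$

The point $y_{j+1}$ is fixed before the indices defining $v_{j+1}$ are drawn. Thus $\{\xi_j\}$ is a martingale with $\xi_0=0$. Its increments have norm at most $6Lr$ and conditional second moment at most $9L^2r^2/N$. By Doob's inequality, $\max_j\|\xi_j\|\le6Lr$ with probability at least $3/4$. The bound $\max_j\|\xi_j\|\le6\bar NLr$ always holds.

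Both statements will therefore follow if we prove success when, for some $\omega\ge1$, we have $\max_j\|\xi_j\|\le6\omega Lr$ and $r\le r^*(M)/\omega$. Set $a=\omega\sqrt\theta Lr$. Using (6), we get

$$
a\le\sigma/50,\qquad\|v_j-\nabla\bar E(y_j)\|\le7a. \tag{13}
$$

*Decrease along one step.* Fix $j<N$ and let $p=\nabla\Phi(y_{j+1})+v_j$. The optimality conditions for $y_{j+1}$ provide a multiplier $\nu\ge0$, which vanishes unless $\|y_{j+1}-y_j\|=r$, such that

$$
\Big(p+\frac\nu r(y_{j+1}-y_j)\Big)^\top z\ge0\quad\text{for all }z\in T(y_{j+1}). \tag{14}
$$

By (10), (12) and (13),

$$
\Big\|p-\sum_i\lambda_i^{j+1}\nabla g_i(y_{j+1})\Big\|
=\Big\|v_j-\sum_i\lambda_i^{j+1}\nabla E_i(y_{j+1})\Big\|
\le7a+Lr+\frac{7\sqrt\theta}N\,2L\rho\le22a.
$$

If $\lambda_i^{j+1}>0$, then Lemma 1(iii), (7) and (9)–(11) give

$$
g_i(y_{j+1})\ge\Phi(y_{j+1})-2\mu-2L\rho^2\ge M/2-5L\rho^2\ge-\eta.
$$

Thus Assumption 2(b) at $y_{j+1}$ covers every constraint with positive weight. Inserting its direction $z$ in (14), we find $\nu\ge-p^\top z\ge\sigma-22a$.

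On the other hand, (14) with $z=y_j-y_{j+1}$ and the convexity of $\Phi$ give

$$
\Phi(y_{j+1})+v_j^\top(y_{j+1}-y_j)\le\Phi(y_j)-\nu r.
$$

By (13) and the Lipschitz continuity of $\nabla\bar E$, it follows that

$$
(\Phi+\bar E)(y_{j+1})-(\Phi+\bar E)(y_j)\le-\nu r+7ar+\tfrac12Lr^2\le-(\sigma-30a)r.
$$

*Conclusion.* We sum over $j$, recalling that $(\Phi+\bar E)(y_0)=M$. The convexity of $H$, (10) and (12) yield

$$
H(g(y_N))\le\Phi(y_N)+\sum_i\lambda_i^+E_i(y_N)\le(\Phi+\bar E)(y_N)+18aNr\le M-(\sigma-48a)Nr.
$$

Since $\sigma-48a\ge2a\ge\gamma r$, the iteration is a success. □

We can now prove the main result. The radius is treated as a biased random walk, in the spirit of [9].

**Proposition 3** *Let Assumption 2 hold. Then*

(i) *for every outcome of the sampling, Algorithm SDF performs finitely many iterations and returns a solution of system (1);*

(ii) *the expected number of evaluations is at most*

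$$
Cnm\Big[\min\Big\{\bar\kappa,\ \frac{\bar\kappa}{\bar N}+\Lambda^{1/4}\bar\kappa^{3/4}\Big\}+\theta^2\ln\Big(2+\frac\Delta\eta\Big)\Big]. \tag{15}
$$

*In particular, (2) holds when $\bar N=\lfloor\sqrt m\rfloor$ and $\theta=O(1)$.*

*Proof* Point (i). Suppose that the algorithm never stops. By the second statement of Proposition 2, $r_k\ge\min\{r_0,r^*(0)/(2\bar N)\}>0$ for all $k$. Each success then reduces the positive number $M_k$ by at least a fixed amount, so there are finitely many successes. This forces $r_k\to0$, a contradiction. The final point lies in $\mathcal D$ and satisfies $h\le0$.

Point (ii). Let $\bar r_k$ be the largest number of the form $2^jr_0$, $j\in\mathbb Z$, that does not exceed $r^*(M_k)$. The sequence $\{\bar r_k\}$ is nonincreasing. If $r_k\ge\bar r_k$, then

$$
s:=\gamma r_k^2\ge\tfrac14\gamma\,r^*(M_k)^2=10^{-4}\min\{\Delta/\bar\kappa,\ (M_k+\eta)/\theta^2\}.
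$$

The decrease required for a success satisfies

$$
Ns\ge\max\big\{s,\ \tfrac12\min\{\bar Ns,\ \beta^{1/4}s^{3/4}\}\big\},
$$

and $\beta\ge M_k/(10\Lambda)$ by (7). Hence $Ns\ge1/\varphi(M_k)$, where

$$
\varphi(M)=2\cdot10^4\Big[\frac{\theta^2}{M+\eta}+\min\Big\{\frac{\bar\kappa}\Delta,\ \frac{\bar\kappa}{\bar N\Delta}+\Big(\frac\Lambda M\Big)^{1/4}\Big(\frac{\bar\kappa}\Delta\Big)^{3/4}\Big\}\Big].
$$

Let $\Gamma(M)=\int_0^M\varphi$. Since $\varphi$ is nonincreasing, a success with $r_k\ge\bar r_k$ either ends the run or gives $\Gamma(M_{k+1})\le\Gamma(M_k)-1$. Define

$$
V_k=1+2\Gamma(M_k)+\Big|\log_2\frac{r_k}{\bar r_k}\Big|+\log_2\frac{2\bar r_k}{r^*(0)}\ \ge1
$$

if iteration $k$ is performed, and $V_k=0$ otherwise. Replacing $\bar r_k$ by a smaller number does not increase the sum of the last two terms. There are two cases.

- If $r_k>\bar r_k$, then $V_{k+1}\le V_k-1$ after a success and after a failure.
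- If $r_k\le\bar r_k$, then $V_{k+1}\le V_k-1$ after a success and $V_{k+1}\le V_k+1$ after a failure. By Proposition 2, a success has conditional probability at least $3/4$.

Each performed iteration thus reduces $V_k$ by at least $1/2$ in conditional expectation. Summing over $k$, the expected number of iterations is at most $2V_0$.

It remains to estimate $V_0$. Since $M_0\le5\Delta/4$, integration shows that $\Gamma(M_0)$ is at most a constant times the bracket in (15). Since $\bar r_0\le r_0$, the last two terms of $V_0$ add up to

$$
\log_2\frac{2r_0}{r^*(0)}=\log_2100+\tfrac12\log_2\max\{\bar\kappa,\ \theta^2\Delta/\eta\},
$$

which obeys the same bound. Each iteration costs at most $8nm$ evaluations, and the initialization costs $m$. □

Propositions 1 and 3 give the following strengthening of [12, Proposition 5].

**Corollary 1** *Under Assumption 1, for every $\gamma>0$ and every outcome of the sampling, Algorithm SDF returns a solution of (1) after finitely many evaluations. Their expected number is bounded by (15), with the constants provided by Proposition 1.*

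## 5 Lower bounds

In this section $\mathcal D=\mathbb R^n$ and $x_0=0$. Let $\mathcal C(L,\sigma,\Delta)$ be the class of systems of $m$ inequalities of class $C^\infty$ such that $h$ is radially unbounded, $h(0)=\Delta$, and conditions (a) and (b) of Assumption 2 hold on all of $\mathbb R^n$ with $\eta=\Delta$. These systems satisfy all the hypotheses of [12, Proposition 5].

An algorithm may know $L$, $\sigma$ and $\Delta$, and may choose each index and each point adaptively. At the price of one more evaluation, we may suppose that its output is one of its evaluation points.

**Proposition 4** *There are absolute constants $c,C>0$ such that the following holds for $n\ge2m$.*

(i) *Let $\kappa\ge C\sqrt m$ and $n/\ln n\ge C\kappa/\sqrt m$. For every randomized algorithm there is a system in $\mathcal C(L,\sigma,\Delta)$ on which, with probability at least $1/2$, the first $cn\sqrt m\,\kappa$ evaluation points are all infeasible.*

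(ii) *Let $\kappa\ge C$ and $n/\ln n\ge C\kappa$. For every deterministic algorithm there is a system in $\mathcal C(L,\sigma,\Delta)$ on which the first $cnm\kappa$ evaluation points are all infeasible.*

The construction uses a randomly rotated chain, as in [3]. As in [20], a second block of variables hides a direction that must be found before the next link is revealed. We spread that direction over all $m$ functions, in the spirit of [18]. Two further properties are needed here: the mean of the functions must have no nearly stationary point above a given level, and the system must satisfy Assumption 2(b). The auxiliary symbols below are independent of those of Sects. 3 and 4.

For $a<b$, fix a nondecreasing $C^\infty$ function $S_{a,b}$ that equals $0$ on $(-\infty,a]$, equals $1$ on $[b,\infty)$, and has derivative at most $2/(b-a)$. Let $\phi(s)=\int_0^s(1-S_{1,2})$ and

$$
\pi_R(x)=R\,\phi(\|x\|/R)\,x/\|x\|,\qquad \pi_R(0)=0.
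$$

This smooth map is the identity on $\mathcal B(0;R)$ and satisfies $\|\pi_R(x)\|\le\min\{\|x\|,2R\}$. Its first derivative has norm at most $1$, and its second derivative has norm $O(1/R)$.

We split the variables as $x=(x',x'',w)$. Here $w$ ranges over the subspace $\{w\in\mathbb R^m:\sum_iw_i=0\}$, $x''\in\mathbb R^d$ with $d=\lfloor(n-m+1)/2\rfloor\ge n/4$, and $x'\in\mathbb R^{d'}$ with $d'=n-m+1-d\ge d$.

Let $J\ge1$ be an integer, $K=4J+8$ and $B\ge2$. The data of the construction are orthonormal vectors $u_1,\dots,u_K\in\mathbb R^{d'}$ and vectors $v_i^t\in\mathbb R^d$, for $i\le m$ and $t\le K$. Let $v^t=\frac1m\sum_iv_i^t$. The data are called *admissible* if

$$
\|v_i^t\|\le B,\qquad 3/4\le\|v^t\|\le5/4\qquad\text{for all }i,t.
$$

For $z\in\mathbb R^K$ and $q\in\mathbb R^d$, with $\psi=S_{1/4,3/4}$ and $S=S_{1/5,2/5}$, define

$$
Q_t(z)=\sum_{s<t}(1-\psi(z_s))^2+\sum_{s\ge t}\psi(z_s)^2,\qquad G_t=1-S_{1/16,1/8}\circ Q_t,
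$$

$$
\Psi_i(z,q)=\sum_{t=1}^KG_t(z)\big[q^\top v_i^t+S(q^\top v^t)\sin z_t\big],\qquad\Psi=\frac1m\sum_i\Psi_i .
$$

Since $Q_t+Q_{t'}\ge1/2$ for $t\ne t'$, the functions $G_t$ have disjoint supports. Their first and second derivatives are bounded by an absolute constant, because $\|\nabla Q_t\|\le8\sqrt{Q_t}$ and $\nabla^2Q_t$ is diagonal and bounded. For admissible data and $\|q\|\le4$, we therefore have $|\Psi|\le6$, and we can fix an absolute constant $\varepsilon\in(0,1/20]$ such that $\varepsilon\|\nabla_z\Psi\|\le1/20$.

Set $\delta=\varepsilon/8$, $c_0=\varepsilon/100$, $\chi(s)=\int_{-\infty}^sS_{\delta,2\delta}$ and $P(s)=\int_{-\infty}^sS_{1/4,1/2}$. With

$$
z_t=u_t^\top\pi_{4\sqrt K}(x'),\qquad q=\pi_2(x''),
$$

we define

$$
F_i(x',x'')=\frac12\|x'\|^2-\sum_{t\le K}\chi(z_t)+\sum_{t<K}P\big(\chi(z_{t+1})-z_t\big)+\frac\varepsilon2\|x''\|^2-\varepsilon\Psi_i(z,q)
$$

and $F=\frac1m\sum_iF_i$.

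**Lemma 2** *For admissible data the following statements hold.*

(i) *$F_i(0)=0$, and $\|\nabla^2F_i\|$, $|F_i-F|$ and $\|\nabla F_i-\nabla F\|$ are everywhere at most $C_1B$, for an absolute constant $C_1\ge1$.*

(ii) *$\|\nabla F\|>c_0$ wherever $F\ge-K/4$.*

(iii) *$F>-K/8$ wherever $z_s\le\delta$ for all $s>J$.*

(iv) *Suppose that*

$$
|z_s|\le\delta\ \text{ for all }s\ge t,\qquad q^\top v^t\le1/5. \tag{16}
$$

*Then $F_i(x',x'')$ is given by a formula that involves only the point, the data with indices $s<t$, and the number $q^\top v_i^t$.*

*Proof* Point (i). The value at the origin is immediate. As functions of $z$, the two sums in $F_i$ together have a tridiagonal Hessian with bounded entries and a gradient of norm at most $2\sqrt K$. In the chain rule, this gradient is multiplied by the second derivative of $\pi_{4\sqrt K}$, which is $O(1/\sqrt K)$. Locally $\Psi_i$ has at most one nonzero term, so its value and first two derivatives are $O(B)$ for $\|q\|\le4$. Finally, $F_i-F=\varepsilon(\Psi-\Psi_i)$.

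Point (ii). Consider a point with $\|\nabla F\|\le c_0$. The bounds above give $\|x'\|\le2\sqrt K+1/20+c_0<4\sqrt K$, so $z_s=u_s^\top x'$ near this point. Let $\tau_s=P'(\chi(z_{s+1})-z_s)\in[0,1]$, with $\tau_0=\tau_K=0$. Differentiating along $u_s$, we obtain

$$
\big|z_s-\chi'(z_s)(1-\tau_{s-1})-\tau_s\big|\le1/20+c_0\le1/16 .
$$

This has two consequences:

$$
z_s\ge-1/16,\qquad\tau_s\le z_s+1/16, \tag{17}
$$

$$
z_s<3/4\ \text{ and }\ \tau_{s-1}\le1/8\quad\Longrightarrow\quad z_s<2\delta. \tag{18}
$$

For (18), note that $z_s\ge2\delta$ would give $\chi'(z_s)=1$ and hence $z_s\ge13/16$.

Suppose that some coordinate of $z$ is less than $3/4$, and let $z_t$ be the first. Then $\tau_{t-1}=0$, so $z_t<2\delta$ by (18).

Whenever $s<K$ and $z_s<2\delta$, (17) gives $\tau_s\le1/8$. Hence $\chi(z_{s+1})-z_s<1/2$. Since $\chi(z_{s+1})\ge z_{s+1}-2\delta$, we get $z_{s+1}<1/2+4\delta<3/4$. By (18), $z_{s+1}<2\delta$. Then $\chi(z_{s+1})-z_s\le2\delta+1/16<1/4$, so $\tau_s=0$.

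By induction, $z_s<2\delta$ for all $s\ge t$. Thus $Q_t(z)=0$ and $\tau_{t-1}=\tau_t=0$. Near $z$ we have $G_t\equiv1$ and all the other $G_s$ vanish. Therefore

$$
u_t^\top\nabla_{x'}F=z_t-\chi'(z_t)-\varepsilon S(q^\top v^t)\cos z_t, \tag{19}
$$

$$
\nabla_{x''}F=\varepsilon\big(x''-\alpha\,\pi_2'(x'')^\top v^t\big),\qquad\alpha=1+S'(q^\top v^t)\sin z_t. \tag{20}
$$

As $|z_t|\le1/16$, we have $\cos z_t\ge0.99$. Then (19) gives $z_t\ge-c_0$, and $0\le S'\le10$ gives $0.99\le\alpha\le9/8$. By (20), $\|x''\|<2$. Hence $q=x''$ and $\|q-\alpha v^t\|\le1/100$, so that

$$
q^\top v^t\ge0.99\cdot\tfrac9{16}-\tfrac1{80}>\tfrac25 .
$$

The right-hand side of (19) is then at most $2\delta-0.99\varepsilon<-c_0$, a contradiction.

It follows that $z_s\ge3/4$ for all $s$. Near such a point $\Psi$ vanishes, and $\chi(z_s)=z_s-\delta'$ for a constant $\delta'\in[\delta,2\delta]$. So $F$ agrees locally with the $\varepsilon$-strongly convex function

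$$
\frac12\|x'\|^2-\sum_t(u_t^\top x'-\delta')+\sum_{t<K}P\big((u_{t+1}-u_t)^\top x'-\delta'\big)+\frac\varepsilon2\|x''\|^2 .
$$

This function equals $-K/2+K\delta'$ at $(\sum_tu_t,0)$. By strong convexity, $F\le-K/2+K\delta'+c_0^2/(2\varepsilon)<-K/4$ at the point considered.

Point (iii). We have $\|x'\|\ge\|z\|$ and $P\ge0$. The quantity $z_s^2/2-\chi(z_s)$ is always at least $-1/2$, and it is nonnegative when $z_s\le\delta$. Hence $F\ge-J/2-6\varepsilon>-K/8$.

Point (iv). Under (16), $\chi(z_s)=\psi(z_s)=0$ for $s\ge t$, and the terms $P(\chi(z_{s+1})-z_s)$ with $s\ge t$ vanish. Moreover, $G_s(z)=0$ for $s>t$ and $S(q^\top v^t)=0$. Thus $F_i$ is unchanged if we replace $z_t,\dots,z_K$ by zero and delete the terms of $\Psi_i$ with index greater than $t$. This is the required formula. □

We now turn the functions $F_i$ into a regular system by setting

$$
g_i(x)=F_i(x',x'')+K/8+Zw_i,\qquad Z=mC_1B. \tag{21}
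$$

**Lemma 3** *For admissible data, system (21) belongs to $\mathcal C(C_1B,\,c_0/2,\,K/8)$, and each of its solutions satisfies $F\le-K/8$.*

*Proof* The mean of the $g_i$ is $F+K/8$, which gives the last claim. Lemma 2(i) gives $h(0)=K/8$ and the Lipschitz constant. It also gives $h\ge F-C_1B+Z\max_iw_i$, so $h$ is radially unbounded.

It remains to verify condition (b). Suppose first that $g_j(x)<-K/8$ for some $j$. We move only $w$, along the direction with $j$th entry $1-1/m$ and all other entries $-1/m$. Its norm is at most $1$, and every $g_i$ with $i\ne j$ has slope $-Z/m\le-1$ along it.

Otherwise $F\ge-K/4$, and $\|\nabla F\|>c_0$ by Lemma 2(ii). Let $p=-\nabla F/\|\nabla F\|$ and $\tilde w_i=(\nabla F-\nabla F_i)^\top p/Z$. Then $\sum_i\tilde w_i=0$ and $\|\tilde w\|\le1$. The direction $(p,\tilde w)/2$ has norm at most $1$, and every $g_i$ has slope $-\|\nabla F\|/2$ along it. □

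*Proof of Proposition 4* Take $B=2\sqrt m$ for (i) and $B=2$ for (ii). Let $J$ be the largest integer for which $K\le2c_0^2\kappa/(C_1B)$. If $C$ is large, then $J\ge1$ and $J$ is of order $\kappa/B$. Moreover, $n\ge CK\ln n$ and $K\le d/2$.

Choose $\varsigma>0$ such that $(8\Delta/K)C_1B/\varsigma^2=L$. By Lemma 3, the rescaled system $(8\Delta/K)\,g(x/\varsigma)\le0$ has initial violation $\Delta$, Lipschitz constant $L$, and a regularity modulus whose square is $2c_0^2L\Delta/(C_1BK)\ge\sigma^2$. It therefore belongs to $\mathcal C(L,\sigma,\Delta)$, and it suffices to consider (21).

Let $u_1,\dots,u_K$ be a uniformly random orthonormal family. We run the algorithm against simulated answers for $J$ phases, each of $N_0=\lfloor dm/6400\rfloor$ evaluations. In phase $t$ the answers are computed from (21) and the formula of Lemma 2(iv), whether or not (16) holds.

Call the run *good* if the data are admissible and (16) holds at every point of phase $t$, for every $t\le J$. By induction on the evaluations, a good run coincides with the run on the true system. By Lemmas 2(iii) and 3, its $JN_0$ points are all infeasible. Since $JN_0$ is of order $nm\kappa/B$, our task is to show that good runs are likely.

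The points of phase $t$ depend on the orthonormal family only through $u_1,\dots,u_{t-1}$. Given these vectors and the points, each $u_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Since $\|\pi_{4\sqrt K}\|\le8\sqrt K$, concentration on the sphere gives, at each such point,

$$
\mathbb P(|z_s|>\delta)\le2\exp\big(-d\delta^2/(256K)\big). \tag{22}
$$

We now specify the vectors $v_i^t$ and check the remaining requirements.

Point (i). Let $v_i^t=\sqrt{m/d}\,X_i^t$, where the $X_i^t$ are standard Gaussian vectors, independent of each other and of everything else. Then $v^t\sim\mathcal N(0,I/d)$, and admissibility fails with probability $O(mKe^{-cd})$.

Fix $t$, and condition on the random choices of the algorithm and on all the data except $X_1^t,\dots,X_m^t$. The $j$th evaluation of phase $t$ reveals one linear function $q^\top X_i^t$. Orthogonalize $q$ against the vectors used earlier in the phase for the same index $i$. Let $p_j$ be the normalized result, with $p_j=0$ if nothing remains. The new information is $\xi_j=p_j^\top X_i^t$, which is conditionally standard normal when $p_j\ne0$. Put

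$$
Y_k=\sum_{j\le k}\xi_jp_j,\qquad W_k=\sum_{j\le k}p_jp_j^\top.
$$

The matrix $W_k$ is a sum of $m$ orthogonal projectors, so $W_k\preceq mI$, and $\operatorname{tr}W_k\le k$. Given the first $k$ of these linear functions, $v^t$ is Gaussian with mean $Y_k/\sqrt{md}$ and covariance at most $I/d$.

We bound $Y_k$ by the method of mixtures (see [1]). For each fixed $y$, successive conditioning gives $\mathbb E\exp(y^\top Y_k-\frac12y^\top W_ky)=1$. Averaging over $y\sim\mathcal N(0,I/m)$, we obtain

$$
1=\mathbb E\,\frac{\exp\big(\frac12Y_k^\top(W_k+mI)^{-1}Y_k\big)}{\det(I+W_k/m)^{1/2}}
\ge e^{-k/(2m)}\,\mathbb E\exp\frac{\|Y_k\|^2}{4m}.
$$

For $k\le N_0$, Markov's inequality shows that $\|Y_k\|/\sqrt{md}>1/40$ with probability at most $e^{-d/12800}$. Outside this event, at the next point, $q^\top v^t$ is conditionally Gaussian with mean at most $1/10$ and variance at most $16/d$. Thus, at each point of phase $t$,

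$$
\mathbb P(q^\top v^t>1/5)\le2e^{-d/12800}. \tag{23}
$$

Point (ii). During phase $t$ we answer with $q^\top v_i^t=0$. At the end of the phase, let $\Pi_i$ be the orthogonal projector onto the span of the vectors $q$ used in that phase for index $i$. For $t>J$, let $\Pi_i=0$. Set $v_i^t=(I-\Pi_i)\zeta^t$, with a new independent vector $\zeta^t\sim\mathcal N(0,I/d)$. This choice agrees with the answers already given.

We have $v^t=\Xi\zeta^t$, where $\Xi=I-\frac1m\sum_i\Pi_i$ satisfies $0\preceq\Xi\preceq I$ and $\operatorname{tr}\Xi\ge d-N_0/m\ge0.99d$. Conditionally on the points of the phase,

$$
\mathbb E\|v^t\|^2=\operatorname{tr}(\Xi^2)/d\ge0.98 .
$$

Also, $\|v^t\|$ and $\|v_i^t\|$ are at most $\|\zeta^t\|$. By Gaussian concentration, admissibility fails with probability $O(Ke^{-cd})$. At each point of the phase, $q^\top v^t$ is conditionally a centered Gaussian variable with variance at most $16/d$, so (23) holds again.

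In both cases we have listed $O(n^4)$ bad events, each of probability $O(e^{-cn/K})$. Since $n\ge CK\ln n$, the run is good with probability at least $1/2$ when $C$ is large. In case (i) the data are independent of the random choices of the algorithm. Hence some fixed admissible data give a good run with probability at least $1/2$. In case (ii), any outcome with a good run provides the required system. □

**Corollary 2** *Let $n\ge2m$, $\kappa\ge Cm^2\ln(m+1)$ and $n/\ln n\ge C\kappa$, with $C$ large enough. The least worst-case expected number of evaluations needed to solve the systems of $\mathcal C(L,\sigma,\Delta)$ is $\Theta(n\sqrt m\,\kappa)$. It is $\Theta(nm\kappa)$ for deterministic algorithms, and also for randomized algorithms that evaluate all the constraints at each point.*

*Proof* The upper bounds follow from (15) with $\gamma=L$ and with $\bar N=\lfloor\sqrt m\rfloor$ or $\bar N=1$. The first two lower bounds follow from Proposition 4. For the last one, apply Proposition 4(i) to a single inequality and repeat that inequality $m$ times. □

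## 6 Conclusions

The regularity condition that gives finite termination in [12] also makes it unnecessary to evaluate every constraint at every step. Under that condition and the other hypotheses of [12], Algorithm SDF always returns an exact solution. When $\gamma$ is of the order of $L$, the leading term of its expected cost is $O(n\sqrt m\,\kappa)$. For the class and the range of Corollary 2, this cost is optimal up to an absolute constant, and it is smaller by a factor of order $\sqrt m$ than the worst-case cost of any deterministic method.

We do not claim that the last two terms of (2) are optimal, and our lower bounds do not cover small dimensions. The results concern evaluation counts in exact arithmetic; the algorithm has not been tested numerically.
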